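# Global Convergence of the Unmodified BFGS Method with Wolfe Type Line Search for Analytic Functions with Bounded Level Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The BFGS method can fail on nonconvex functions, with Wolfe steps and with exact steps. We prove that it is globally convergent, in the sense that $\liminf\|g_k\|=0$, for every real analytic function with a bounded initial level set, provided that the usual bracketing search for a strong Wolfe step starts from a suitably capped trial step. The dimension is arbitrary, the function values decrease monotonically, and no update is skipped or altered. The result extends to the convex Broyden class with parameters bounded away from DFP. On the same functions it also holds for BFGS and DFP when each search returns the first local minimizer. For functions that have only a Lipschitz gradient and a bounded level set, we obtain the same conclusion for BFGS with strong Wolfe steps whenever the steps are square summable or the iterates converge.

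## 1. Introduction

The subject of this paper is the convergence of the BFGS method without convexity. The problem is

$$\min_{x\in R^n} f(x),\tag{1}$$

where $f$ is continuously differentiable. Write $g=\nabla f$, $g_k=g(x_k)$ and $f_k=f(x_k)$. The iteration is

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=-B_k^{-1}g_k .\tag{2}$$

With $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, the matrix is updated by

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k}+\phi_k(s_k^TB_ks_k)v_kv_k^T,\qquad v_k=\frac{y_k}{y_k^Ts_k}-\frac{B_ks_k}{s_k^TB_ks_k}.\tag{3}$$

The choice $\phi_k=0$ is the BFGS method and $\phi_k=1$ is the DFP method. On a strictly convex quadratic, with exact searches and $B_0=I$, both reduce to the conjugate gradient method.

For convex $f$ and Wolfe steps, global convergence was proved by Powell [1] for BFGS and by Byrd, Nocedal and Yuan [2] for $0\le\phi_k\le\bar\phi<1$. The nonconvex case, posed as an open question in [3], has counterexamples [4–8]. Convergence can be restored by skipping updates [9], and modified Wolfe conditions are studied in [10]. These analyses rest on a lower bound for $y_k^Ts_k/\|s_k\|^2$.

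The closest positive results without such a bound concern exact searches, under which BFGS and DFP generate the same points [11]. Pu and Yu [12] showed that if the iterates converge, then their limit is stationary. Powell [13] proved $\liminf\|g_k\|=0$ for $n=2$ when each search finds the first local minimizer.

Our starting point is the Wolfe type line search that Chen and Du [14] use for conjugate gradient methods; see also [15]. Its decrease condition is the case $N=2$ of

$$f_{k+1}\le f_k-\rho\|s_k\|^N,\qquad\rho>0.\tag{4}$$

For nonconvex $f$, this condition gives no lower bound for $y_k^Ts_k/\|s_k\|^2$. We show that it nevertheless suffices. Assuming a bounded level set and $0\le\phi_k\le\bar\phi<1$, we prove $\liminf\|g_k\|=0$ in the following cases.

* The gradient is Lipschitz, the steps satisfy the strong Wolfe conditions, and either $\sum\|s_k\|^2<\infty$ or $\{x_k\}$ converges (Theorem 6). This covers (4) with $N=2$.
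* The function is real analytic, and the steps satisfy the strong Wolfe conditions and (4) for some $\rho$ and $N$ (Theorem 10).
* The function is real analytic, and the steps are either first local minimizers or are computed by the standard bracketing search with a capped first trial step (Theorem 14).

The last statement is the main result. It assumes nothing about the generated sequences, because these searches satisfy (4) automatically, with constants that need not be known. To our knowledge, it is the first global convergence theorem for the unmodified BFGS method with a monotone line search that covers all analytic functions with bounded level sets in every dimension.

We combine the trace and determinant estimates of [1, 2] with a matrix inequality for the normalized direction $d_k/|g_k^Td_k|$, whose norm is the quantity estimated in [14].

Section 2 contains the methods and the proofs. Section 3 discusses the assumptions.

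## 2. The Methods and Their Global Convergence Results

We begin with the conditions on the step. Throughout, $\|\cdot\|$ is the Euclidean norm, and $A\preceq A'$ means that $A'-A$ is positive semidefinite. For $0<\mu<\sigma<1$, the strong Wolfe conditions are

$$f(x_k+\alpha d_k)\le f_k+\mu\alpha g_k^Td_k,\tag{5}$$

$$|g(x_k+\alpha d_k)^Td_k|\le\sigma|g_k^Td_k|.\tag{6}$$

We call $\alpha>0$ *admissible* if it satisfies (6) and, in addition, either (5) holds or $f$ is nonincreasing along the segment from $x_k$ to $x_k+\alpha d_k$. Strong Wolfe steps and first local minimizers are both admissible.

**Algorithm 1.** Fix $\bar\phi\in[0,1)$.

*Step 0.* Choose $x_0$ and a symmetric positive definite $B_0$. Set $k=0$.

*Step 1.* Stop if $g_k=0$. Otherwise compute $d_k$, choose an admissible $\alpha_k$, and define $x_{k+1}$ by (2).

*Step 2.* Choose $\phi_k\in[0,\bar\phi]$ and define $B_{k+1}$ by (3). Increase $k$ by one and return to Step 1.

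We consider only runs that do not stop.

**Assumption 1.** (A1) The level set $L_0=\{x:f(x)\le f(x_0)\}$ is bounded.

(A2) The function $f$ is continuously differentiable on $R^n$, and for some $L>0$,

$$\|g(x)-g(x')\|\le L\|x-x'\|\qquad(x,x'\in L_0).\tag{7}$$

For real analytic $f:R^n\to R$, (A2) follows from (A1).

Condition (6) gives $y_k^Ts_k>0$, so every $B_k$ is positive definite. Put $H_k=B_k^{-1}$ and

$$\gamma_k=g_k^TH_kg_k,\quad u_k=\frac{d_k}{\gamma_k},\quad c_k=y_k^Tu_k,\quad R_k=H_k-\gamma_ku_ku_k^T,\quad D_k=\frac{\det H_k}{\gamma_k}.\tag{8}$$

Then $s_k=\alpha_k\gamma_ku_k$, and

$$g_k^Tu_k=-1,\qquad R_kg_k=0,\qquad R_k\succeq0,\qquad y_k^Ts_k=c_k\frac{\|s_k\|}{\|u_k\|},\qquad \det(R_k+tu_ku_k^T)=tD_k.\tag{9}$$

The third relation is the Cauchy–Schwarz inequality for $H_k$. The last follows from $u_k^TB_ku_k=1/\gamma_k$.

**Lemma 2.** *Under Assumption 1, the values $f_k$ decrease, and*

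$$1-\sigma\le c_k\le1+\sigma,\qquad \|s_k\|\|u_k\|\ge\frac{1-\sigma}{L},\qquad \sum_k\frac1{\|u_k\|^2}<\infty.\tag{10}$$

*Proof.* The iterates lie in $L_0$. The first claim in (10) is (6), and the second follows from $c_k\le L\|s_k\|\|u_k\|$. If (5) holds, then

$$f_k-f_{k+1}\ge\mu\frac{\|s_k\|}{\|u_k\|}\ge\frac{\mu(1-\sigma)}{L\|u_k\|^2}.$$

If $f$ is nonincreasing along the step, its slope at distance $t$ from $x_k$ is at most $-1/\|u_k\|+Lt$. Integration up to $t=(1-\sigma)/(L\|u_k\|)$ gives the same bound with $1/2$ in place of $\mu$. Now sum over $k$. □

The next lemma is the basic tool. Inequality (11) bounds the change in the normalized direction.

**Lemma 3.** *Let $w_k=u_{k+1}-u_k$. Then*

$$R_{k+1}+\gamma_{k+1}w_kw_k^T\preceq R_k+(y_k^Ts_k)\,u_ku_k^T,\tag{11}$$

*with equality for BFGS. Moreover,*

$$\operatorname{tr}B_{k+1}=\operatorname{tr}B_k-\frac{\|g_k\|^2-\phi_k\|g_k+y_k/c_k\|^2}{\gamma_k}+\frac{\|y_k\|^2}{y_k^Ts_k},\tag{12}$$

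$$D_{k+1}\le D_k\,\frac{\|s_k\|}{c_k\|u_k\|\gamma_{k+1}}.\tag{13}$$

*Proof.* Let $\bar H$ be the inverse of the matrix (3) with $\phi_k=0$. Since $\phi_k\ge0$, we have $H_{k+1}\preceq\bar H$. The inverse BFGS formula says that for every vector $z$,

$$z^T\bar Hz=(z-ty_k)^TH_k(z-ty_k)+t^2y_k^Ts_k,\qquad\text{where } t=\frac{s_k^Tz}{y_k^Ts_k}.\tag{14}$$

By (9), for every index $j$, vector $p$ and scalar $t$,

$$(p+tg_j)^TH_j(p+tg_j)=p^TR_jp+\gamma_j(p^Tu_j-t)^2.\tag{15}$$

Fix $p$, and take $t=p^Tu_k$ and $z=p+tg_{k+1}$. Then

$$u_k^Tz=t(1+g_{k+1}^Tu_k)=tc_k,$$

so this $t$ is the one in (14). Also $z-ty_k=p+tg_k$. Applying (15) with $j=k+1$ and with $j=k$, we obtain

$$p^TR_{k+1}p+\gamma_{k+1}(p^Tw_k)^2=z^TH_{k+1}z\le z^T\bar Hz=p^TR_kp+(y_k^Ts_k)(p^Tu_k)^2 .$$

This proves (11).

Equation (12) follows from $B_ks_k=-\alpha_kg_k$, $s_k^TB_ks_k=\alpha_k^2\gamma_k$ and $v_k=(g_k+y_k/c_k)/(\alpha_k\gamma_k)$. Finally,

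$$\det H_{k+1}\le\det\bar H=\frac{s_k^TB_ks_k}{y_k^Ts_k}\det H_k=\frac{\alpha_k}{c_k}\det H_k,$$

which gives (13). □

We now study a run that fails although its steps tend to zero. That is, suppose that for some $\epsilon>0$,

$$\|g_k\|\ge\epsilon\ \text{ for all }k,\qquad s_k\to0.\tag{16}$$

Define

$$T_k=2+\sum_{j<k}\|s_j\|\|u_j\|.$$

By (10), $T_k\to\infty$. Below, $C$ denotes a positive constant that may change from line to line. It may depend on $f$ and on the run, but not on the indices or on the parameter $T$ of Lemma 5.

**Lemma 4.** *Under Assumption 1 and (16),*

$$\|u_k\|+\sum_{j<k}\|w_j\|+\sum_{j\le k}\frac1{\gamma_j}\le CT_k,\qquad |\log D_k|\le C\log T_k,\tag{17}$$

*and $T_{k+1}/T_k\to1$.*

*Proof.* Since $y_k\to0$, for all large $k$ we have

$$\|g_k\|^2-\phi_k\|g_k+y_k/c_k\|^2\ge(1-\bar\phi)\epsilon^2/2 .$$

By (7), (9) and (10),

$$\frac{\|y_k\|^2}{y_k^Ts_k}\le\frac{L^2}{1-\sigma}\|s_k\|\|u_k\|,\qquad (y_k^Ts_k)\|u_k\|^2\le2\|s_k\|\|u_k\|.$$

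Sum (12), and use $\epsilon^2/\gamma_k\le\operatorname{tr}B_k$ to include the index $j=k$. Then sum the traces in (11). The results are

$$\operatorname{tr}B_k+\sum_{j\le k}\frac1{\gamma_j}\le CT_k,\qquad \operatorname{tr}R_k+\sum_{j<k}\gamma_{j+1}\|w_j\|^2\le CT_k .$$

The Cauchy–Schwarz inequality now gives $\sum_{j<k}\|w_j\|\le CT_k$. Hence $\|u_k\|\le CT_k$ and $T_{k+1}\le(1+C\|s_k\|)T_k$.

By (9), $D_k\le(\operatorname{tr}R_k+\|u_k\|^2)^n\le CT_k^{2n}$. The largest eigenvalue of $H_k$ is at least $\gamma_k/\|g_k\|^2$, and the others are at least $1/\operatorname{tr}B_k$. Since $g$ is bounded on $L_0$, it follows that $D_k\ge T_k^{1-n}/C$. □

The following lemma shows that such a run must repeatedly travel a fixed distance in few steps while keeping roughly the same direction.

**Lemma 5.** *Under Assumption 1 and (16), there is $\ell>0$ with the following property. For every sufficiently large $T$, there are indices $a<b$ with $T\le T_a<T_b\le3T$ such that $U=\|u_a\|$ satisfies*

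$$U\ge T^{1/4},\qquad \|u_k-u_a\|\le\frac U2\quad(a\le k<b),\qquad \sum_{a<k<b}\frac1{\gamma_k}\le U,\tag{18}$$

*and*

$$\ell\le\sum_{a\le k<b}\|s_k\|\le1,\qquad b-a\le C\log T.\tag{19}$$

*Proof.* Let $k_0$ and $k_1$ be the first indices with $T_{k_0}\ge T$ and $T_{k_1}\ge2T$. For large $T$, Lemma 4 gives $T_{k_0}\le3T/2$ and $T_{k_1}\le3T$. Also $\|s_k\|\le1/2$ for $k\ge k_0$. In particular,

$$\sum_{k_0\le k<k_1}\|s_k\|\|u_k\|\ge T/2.\tag{20}$$

Divide $[k_0,k_1)$ into consecutive blocks $[a,b)$. Given $a$, let $b$ be the first index after $a$ for which

$$\|u_b-u_a\|>\frac{\|u_a\|}2,\qquad\text{or}\qquad\sum_{a<k\le b}\frac1{\gamma_k}>\|u_a\|,\qquad\text{or}\qquad b=k_1 .$$

Every block satisfies the last two conditions in (18). Every block except possibly the last satisfies

$$\|u_a\|\le2\sum_{a\le k<b}\|w_k\|+\sum_{a<k\le b}\frac1{\gamma_k}.$$

Thus (17) gives a constant $C_1$ such that

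$$\sum_{\text{blocks}}\|u_a\|\le C_1T.\tag{21}$$

In a block with $\|u_a\|<T^{1/4}$, we have $\|s_k\|\|u_k\|\le4T^{3/4}\|u_k\|^{-2}$. By (10), all such blocks together contribute $O(T^{3/4})$ to (20). The remaining blocks therefore contribute at least $T/4$.

Each block contributes at most $\frac32\|u_a\|\sum_{a\le k<b}\|s_k\|$. By (21), some block with $\|u_a\|\ge T^{1/4}$ has

$$\sum_{a\le k<b}\|s_k\|\ge\ell:=\min\{1/2,\,1/(6C_1)\}.$$

Decrease $b$ to the first index at which this inequality holds. The sum is then at most $1$.

It remains to bound $m=b-a-1$. If $m\ge1$, then (13), (18) and the arithmetic–geometric mean inequality give

$$\frac{D_{b-1}}{D_a}\le\prod_{k=a}^{b-2}\left(\frac2{1-\sigma}\,\|s_k\|\,\frac1{U\gamma_{k+1}}\right)\le\left(\frac2{(1-\sigma)m^2}\right)^m .$$

By (17), the left side is at least $T^{-C}$. Hence $m\le C\log T$. □

**Theorem 6.** *Let Assumption 1 hold, and let $\{x_k\}$ be generated by Algorithm 1. If $\{x_k\}$ converges, or if $\sum_k\|s_k\|^2<\infty$, then*

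$$\liminf_{k\to\infty}\|g_k\|=0.\tag{22}$$

*Proof.* If (22) fails, then (16) holds in either case. For the blocks of Lemma 5, (18) gives $u_a^Ts_k\ge U\|s_k\|/3$, so $\|x_b-x_a\|\ge\ell/3$. Since $a\to\infty$ as $T\to\infty$, the iterates do not converge.

Next take $T=4^j$ for all large integers $j$. The corresponding blocks are disjoint. By (19), the $j$th block satisfies

$$\sum_{a\le k<b}\|s_k\|^2\ge\frac{\ell^2}{b-a}\ge\frac{\ell^2}{Cj}.$$

Therefore $\sum_k\|s_k\|^2=\infty$. Both hypotheses are contradicted. □

*Remark 7.* Theorem 6 applies whenever the admissible steps also satisfy (4) with $N=2$. For a prescribed $\rho$, however, that condition and (6) need not have a common solution. We remove this difficulty for analytic functions by allowing an arbitrary $N$.

For $z\in L_0$, an orthogonal projector $P$ and $\eta\ge0$, define

$$Z(z,P,\eta)=\{x\in L_0:\ \|(I-P)(x-z)\|\le\eta,\ \|Pg(x)\|\le\eta\}.$$

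The points of $Z(z,P,0)$ are critical points of the restriction of $f$ to the affine subspace $z+\operatorname{range}P$.

**Lemma 8.** *For large $T$, the block $[a,b)$ of Lemma 5 can be divided into at most $C$ intervals of indices, on each of which all iterates lie in a single set $Z(z,P,T^{-1/16})$.*

*Proof.* For $a\le k<b$, put

$$\tau_k=U+\sum_{a<j\le k}\frac1{\gamma_j}\in[U,2U],\qquad M_k=R_k+\frac{u_ku_k^T}{\tau_k}.$$

By (9), $M_k$ is positive definite, and

$$\det M_k=\frac{D_k}{\tau_k},\qquad g_k^TM_kg_k=\frac1{\tau_k},\qquad u_ku_k^T\preceq\tau_kM_k.\tag{23}$$

Let $a\le k<b-1$. Since $\tau_{k+1}=\tau_k+1/\gamma_{k+1}$, the Cauchy–Schwarz inequality gives

$$\frac{u_{k+1}u_{k+1}^T}{\tau_{k+1}}\preceq\frac{u_ku_k^T}{\tau_k}+\gamma_{k+1}w_kw_k^T .$$

Combine this with (11) and with $y_k^Ts_k\le4\|s_k\|/U$. We obtain

$$M_{k+1}\preceq M_k+(y_k^Ts_k)u_ku_k^T\preceq(1+8\|s_k\|)M_k .$$

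Consequently, the matrices

$$W_k=\exp\Big(-8\sum_{a\le j<k}\|s_j\|\Big)M_k$$

satisfy $W_{k+1}\preceq W_k$ and $e^{-8}M_k\preceq W_k\preceq M_k$. By (17), (18) and (23), $|\log\det W_k|\le C\log T$.

Start the first interval at $a$. If the current interval starts at $i$, start the next one at the first $k$ with $\det W_k<U^{-1/2}\det W_i$. Each new start lowers $\log\det W$ by at least $\frac18\log T$, so there are at most $C$ intervals.

Let $k$ belong to the interval that starts at $i$. The eigenvalues of $W_i^{-1/2}W_kW_i^{-1/2}$ lie in $(0,1]$, and their product is at least $U^{-1/2}$. Hence

$$U^{-1/2}W_i\preceq W_k\preceq W_i .$$

It follows from (23) that

$$g_k^TW_ig_k\le U^{-1/2},\qquad u_ku_k^T\preceq2e^8UW_i .$$

Let $P$ project onto the span of the eigenvectors of $W_i$ with eigenvalues at least $1$. Then

$$\|Pg_k\|\le U^{-1/4},\qquad\|(I-P)u_k\|\le CU^{1/2}.$$

Since $\|u_k\|\ge U/2$, the second bound gives $\|(I-P)s_k\|\le CU^{-1/2}\|s_k\|$. Summing and using (19), we get $\|(I-P)(x_k-x_i)\|\le CU^{-1/2}$. As $U\ge T^{1/4}$, the claim holds with $z=x_i$ for large $T$. □

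The next lemma is a uniform estimate of nearly critical values, in the spirit of Yomdin [16]. We use the following standard facts about globally subanalytic sets, which form a polynomially bounded o-minimal structure [17].

* They include all semialgebraic sets and the graphs of analytic functions restricted to closed cubes. They are closed under first-order definitions.
* The members of a globally subanalytic family of subsets of $R$ have a uniformly bounded number of connected components.
* If a bounded globally subanalytic function $h:(0,1]\to[0,\infty)$ tends to $0$ at $0$, then $h(\eta)\le C\eta^\theta$ for some $C,\theta>0$.

**Lemma 9.** *Let $f:R^n\to R$ be real analytic, and let (A1) hold. There are $C,\theta>0$ such that, for all $z\in L_0$, all orthogonal projectors $P$ and all $\eta\in(0,1]$, the set $f(Z(z,P,\eta))$ has at most $C$ connected components, each of length at most $C\eta^\theta$.*

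*Proof.* These sets form a globally subanalytic family with parameters $(z,P,\eta)$, which bounds the number of components. Let $h(\eta)$ be the supremum, over $z$ and $P$, of the lengths of the intervals contained in $f(Z(z,P,\eta))$. This function is bounded and globally subanalytic, so it suffices to show that $h(\eta)\to0$.

Otherwise there are $\eta_j\to0$, $z_j$ and $P_j$ such that each $f(Z(z_j,P_j,\eta_j))$ contains an interval of a fixed positive length. After passing to a subsequence, $z_j\to z$, $P_j\to P$, and all these sets contain one nondegenerate interval $J$. Compactness of $L_0$ gives $J\subset f(Z(z,P,0))$. Thus $J$ consists of critical values of $f$ restricted to $z+\operatorname{range}P$, contrary to Sard's theorem. □

**Theorem 10.** *Let $f:R^n\to R$ be real analytic, and let (A1) hold. If a run of Algorithm 1 satisfies (4) for all $k$, with some fixed $\rho>0$ and $N>0$, then $\liminf_{k\to\infty}\|g_k\|=0$.*

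*Proof.* By (4), $s_k\to0$. If the conclusion fails, then (16) holds. Take a large $T$ and the block $[a,b)$ of Lemma 5.

On each interval of indices given by Lemma 8, the values $f_k$ lie in at most $C$ disjoint intervals of length at most $CT^{-\theta/16}$, by Lemma 9. Since $f_k$ decreases, it leaves each of these intervals at most once. Therefore all but at most $C$ indices $k\in[a,b)$ satisfy

$$\rho\|s_k\|^N\le f_k-f_{k+1}\le CT^{-\theta/16}.$$

Together with (19), this gives

$$\ell\le\sum_{a\le k<b}\|s_k\|\le C\sup_{k\ge a}\|s_k\|+C\,T^{-\theta/(16N)}\log T .$$

The right side tends to zero as $T\to\infty$, which is a contradiction. □

We now give a line search that produces (4). It is the bracketing and zoom procedure of [18, Algorithms 3.5 and 3.6], with doubling and bisection. The only addition is the cap in Step 0.

**Algorithm 11.** Fix $\Lambda>0$, the same for all $k$, and write $\psi(\alpha)=f(x_k+\alpha d_k)$.

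*Step 0.* Set $\alpha_{\rm lo}=0$, $\alpha_{\rm hi}=+\infty$ and

$$\alpha=\alpha^{(0)}:=\min\left\{1,\ \left(\frac{\Lambda|g_k^Td_k|}{\|d_k\|^3}\right)^{1/2}\right\}.\tag{24}$$

*Step 1.* If (5) fails or $\psi(\alpha)\ge\psi(\alpha_{\rm lo})$, set $\alpha_{\rm hi}=\alpha$ and go to Step 4.

*Step 2.* If (6) holds, return $\alpha_k=\alpha$.

*Step 3.* If $\psi'(\alpha)(\alpha_{\rm hi}-\alpha_{\rm lo})>0$, set $\alpha_{\rm hi}=\alpha_{\rm lo}$. Then, in either case, set $\alpha_{\rm lo}=\alpha$.

*Step 4.* If $\alpha_{\rm hi}=+\infty$, double $\alpha$. Otherwise set $\alpha=(\alpha_{\rm lo}+\alpha_{\rm hi})/2$. Go to Step 1.

**Lemma 12.** *Under Assumption 1, Algorithm 11 returns a step satisfying (5) and (6) after finitely many trials.*

*Proof.* The doubling ends because $L_0$ is bounded. During bisection the following properties are maintained:

* $\alpha_{\rm lo}$ satisfies (5) and violates (6);
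* $\psi'(\alpha_{\rm lo})(\alpha_{\rm hi}-\alpha_{\rm lo})<0$;
* $\alpha_{\rm hi}$ violates (5), or $\psi(\alpha_{\rm hi})\ge\psi(\alpha_{\rm lo})$.

Suppose that the bisection never ends. Since $\mu<\sigma$ and $\psi'$ is continuous, the first two properties eventually give

$$\psi(\alpha_{\rm hi})\le\psi(\alpha_{\rm lo})-\mu|\psi'(0)|\,|\alpha_{\rm hi}-\alpha_{\rm lo}|.$$

Then $\alpha_{\rm hi}$ satisfies (5) and has a lower value than $\alpha_{\rm lo}$, contrary to the third property. □

**Lemma 13.** *Let $f:R^n\to R$ be real analytic, and let (A1) hold. There are $\rho>0$ and $N$ such that (4) holds for every step of Algorithm 1 that is computed by Algorithm 11, and for every step along which $f$ is nonincreasing.*

*Proof.* Let $r$ be the diameter of $L_0$. We first find $c>0$ and an integer $N\ge3$ such that

$$\max_{0\le i<N}|f(x+2^{-i}tv)-f(x)|\ge ct^N\qquad(x\in L_0,\ \|v\|=1,\ 0<t\le r).\tag{25}$$

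The analytic function $q(t)=f(x+tv)-f(x)$ is not identically zero, because $L_0$ contains no line. So one of its derivatives at $0$ is nonzero. By compactness in $(x,v)$, there are $m$ and $c_0>0$ such that

$$\max_{1\le j\le m}|q^{(j)}(0)|/j!\ge c_0$$

for all $(x,v)$.

For $t\le1$ and $\xi\in[0,1]$, Taylor's formula expresses $q(\xi t)$ as a polynomial in $\xi$ plus a remainder that is uniformly $O(t^{m+1})$. This polynomial has degree at most $m$, no constant term, and a coefficient of modulus at least $c_0t^m$. On the space of polynomials of degree at most $m$ without constant term, the largest modulus at the points $1,2^{-1},\dots,2^{1-m}$ is a norm. Hence there are $c',t_0>0$ such that

$$\max_{0\le i<m}|q(2^{-i}t)|\ge c't^m\qquad(0<t\le t_0).$$

Choose $J\ge2$ with $2^{-J}r\le t_0$, and apply this inequality to $2^{-J}t$. This proves (25) with $N=m+J$.

If $f$ is nonincreasing along the step, (25) with $t=\|s_k\|$ gives (4).

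Now suppose that Algorithm 11 performs exactly $j$ doublings. Then $\alpha_k\le2^j\alpha^{(0)}$. Each trial $2^i\alpha^{(0)}$ with $i<j$ became $\alpha_{\rm lo}$, so

$$f_{k+1}<\psi(2^i\alpha^{(0)})<f_k\qquad(0\le i<j).$$

If $j\ge N$, apply (25) with $t=2^{j-1}\alpha^{(0)}\|d_k\|$. Since $\|s_k\|/2\le t\le r$, we get

$$f_k-f_{k+1}\ge c\,2^{-N}\|s_k\|^N .$$

If $j<N$, then (24) and (5) give

$$\|s_k\|^3\le4^N\Lambda\,\alpha_k|g_k^Td_k|\le\frac{4^N\Lambda}{\mu}(f_k-f_{k+1}).$$

Since $\|s_k\|^N\le r^{N-3}\|s_k\|^3$, (4) holds in this case too. □

We can now state the main result.

**Theorem 14.** *Let $f:R^n\to R$ be real analytic, let $\{x:f(x)\le f(x_0)\}$ be bounded, and let $B_0$ be symmetric positive definite. Consider the method (2)–(3) in either of the following cases.*

(i) *The parameters satisfy $0\le\phi_k\le\bar\phi<1$, and each step is either computed by Algorithm 11 or is a step satisfying (6) along which $f$ is nonincreasing.*

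(ii) *The parameters satisfy $0\le\phi_k\le1$, and each step is the first positive local minimizer of $f(x_k+\alpha d_k)$.*

*Then the method either stops at a stationary point or satisfies*

$$\liminf_{k\to\infty}\|g_k\|=0 .$$

*In the latter case, $\{x_k\}$ has a stationary cluster point, and $f_k$ decreases to a critical value.*

*Proof.* In case (i), the steps are admissible by Lemma 12 and satisfy (4) by Lemma 13. Theorem 10 applies.

In case (ii), the first local minimizer exists because $f$ is analytic and nonconstant on the search line and $L_0$ is bounded. It satisfies (6), and $f$ decreases up to it. So case (i) covers BFGS with this search. Dixon's theorem [11] states that, with this exact search and the same $x_0$ and $B_0$, all choices $\phi_k\in[0,1]$ generate the same iterates. This proves case (ii).

The last assertion follows from the compactness of $L_0$ and the monotonicity of $f_k$. □

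*Remark 15.* The cap (24) preserves fast local convergence. In the setting of Theorem 14, consider BFGS with Algorithm 11 and $\mu<1/2$. Suppose that some stationary cluster point $x^*$ has a positive definite Hessian $G$. Since $f_k\downarrow f(x^*)$ and $s_k\to0$, the iterates eventually stay in any small ball about $x^*$, so $x_k\to x^*$.

The theory for uniformly convex functions [1, 19] then gives $\sum\|x_k-x^*\|<\infty$ and $\|(B_k-G)d_k\|=o(\|d_k\|)$. Hence $d_k\to0$ and $|g_k^Td_k|/\|d_k\|^3\to\infty$. The first trial step is therefore eventually $1$. By the Dennis–Moré theorem [18, Theorem 3.6], it is eventually accepted and the convergence is superlinear.

## 3. Discussions

*Discussion 1.* Neither hypothesis on $f$ in Theorem 14(ii) can be omitted. In Dai's example [6], $f$ is a polynomial and every step is the unique minimizer on its line, but the level set is unbounded. In the example of Mascarenhas [7], the level sets are bounded, but $f$ is not analytic.

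*Discussion 2.* The restriction $\bar\phi<1$ cannot be removed from Theorem 6. Liu et al. [20] give a uniformly convex function on which DFP fails with strong Wolfe steps. On such a function, these steps are automatically square summable.

*Discussion 3.* We have proved $\liminf\|g_k\|=0$, without a rate, and have not shown that every cluster point is stationary. Lemma 4 uses both bounds on $c_k$, so our proof does not cover the weak Wolfe conditions. We also do not settle whether some monotone line search makes the unmodified BFGS method converge on every smooth function with bounded level sets.

## References

[1] M. J. D. Powell, "Some global convergence properties of a variable metric algorithm for minimization without exact line searches," in *Nonlinear Programming*, SIAM-AMS Proceedings, vol. 9, pp. 53–72, 1976.

[2] R. H. Byrd, J. Nocedal, and Y. Yuan, "Global convergence of a class of quasi-Newton methods on convex problems," *SIAM Journal on Numerical Analysis*, vol. 24, pp. 1171–1190, 1987.

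[3] J. Nocedal, "Theory of algorithms for unconstrained optimization," *Acta Numerica*, vol. 1, pp. 199–242, 1992.

[4] Y. H. Dai, "Convergence properties of the BFGS algorithm," *SIAM Journal on Optimization*, vol. 13, pp. 693–701, 2002.

[5] W. F. Mascarenhas, "The BFGS method with exact line searches fails for non-convex objective functions," *Mathematical Programming*, vol. 99, pp. 49–61, 2004.

[6] Y. H. Dai, "A perfect example for the BFGS method," *Mathematical Programming*, vol. 138, pp. 501–530, 2013.

[7] W. F. Mascarenhas, "The divergence of the BFGS and Gauss Newton methods," *Mathematical Programming*, vol. 147, pp. 253–276, 2014.

[8] R. Diao, "Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants," arXiv:2609.09686, 2026.

[9] D. H. Li and M. Fukushima, "On the global convergence of the BFGS method for nonconvex unconstrained optimization problems," *SIAM Journal on Optimization*, vol. 11, pp. 1054–1064, 2001.

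[10] G. Yuan, Z. Wei, and X. Lu, "Global convergence of BFGS and PRP methods under a modified weak Wolfe–Powell line search," *Applied Mathematical Modelling*, vol. 47, pp. 811–825, 2017.

[11] L. C. W. Dixon, "Quasi-Newton algorithms generate identical points," *Mathematical Programming*, vol. 2, pp. 383–387, 1972.

[12] D. Pu and W. Yu, "On the convergence property of the DFP algorithm," *Annals of Operations Research*, vol. 24, pp. 175–184, 1990.

[13] M. J. D. Powell, "On the convergence of the DFP algorithm for unconstrained optimization when there are only two variables," *Mathematical Programming*, vol. 87, pp. 281–301, 2000.

[14] Y.-Y. Chen and S.-Q. Du, "Nonlinear conjugate gradient methods with Wolfe type line search," *Abstract and Applied Analysis*, vol. 2013, Article ID 742815, 2013.

[15] L. Grippo and S. Lucidi, "A globally convergent version of the Polak–Ribière conjugate gradient method," *Mathematical Programming*, vol. 78, pp. 375–391, 1997.

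[16] Y. Yomdin, "The geometry of critical and near-critical values of differentiable mappings," *Mathematische Annalen*, vol. 264, pp. 495–515, 1983.

[17] L. van den Dries and C. Miller, "Geometric categories and o-minimal structures," *Duke Mathematical Journal*, vol. 84, pp. 497–540, 1996.

[18] J. Nocedal and S. J. Wright, *Numerical Optimization*, Springer, New York, 2nd edition, 2006.

[19] R. H. Byrd and J. Nocedal, "A tool for the analysis of quasi-Newton methods with application to unconstrained minimization," *SIAM Journal on Numerical Analysis*, vol. 26, pp. 727–739, 1989.

[20] B. Liu, Z. Wang, Z. Wen, L. Zhang, and Y. Yuan, "On the nonconvergence of the DFP method," arXiv:2608.21708, 2026.
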